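\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\d}{\mathop{}\!\mathrm{d}}
\renewcommand\div{\operatorname{div}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof of well posedness for a viscous Eikonal equation
from electrophysiology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kunisch and Trautmann that, for large
viscosity, the viscous Eikonal equation with mixed boundary conditions has a
unique solution in $W^{2,6}$, whose norm grows at most linearly with the
activation instants. When the diffusion term is taken as the unknown,
existence, uniqueness, regularity and the estimate all follow from one
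contraction in $L^6$. A separate short argument extends the theorem to every
positive viscosity. We also show by an example that the linear regularity
property used in both the original proof and ours cannot be omitted.
\end{abstract}

\section{Introduction}

The subject of this note is the state equation of an inverse problem for the
electrical activation of the heart. The time $T$ at which the excitation front
reaches a point of the tissue $\Omega$ is described by
\begin{equation}\label{state}
\left\{
\begin{aligned}
-\eps\div(M\nabla T)+\sqrt{\beta+M\nabla T\cdot\nabla T}&=1&&\text{in }\Omega,\\
T&=u_i&&\text{on }\Gamma_i,\quad i=1,\ldots,n,\\
M\nabla T\cdot\nu&=0&&\text{on }\Gamma_N.
\end{aligned}\right.
\end{equation}
The front leaves the site $\Gamma_i$ at the instant $u_i$, the matrix $M$
accounts for the anisotropy of the tissue, and $\beta\in[0,1]$ is a smoothing
parameter. Kunisch and Trautmann \cite{KT} recover $u=(u_1,\ldots,u_n)$ from
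the values of $T$ on the outer surface $\Gamma_N$. Their analysis rests on
\cite[Theorem 1]{KT}: if $\eps$ is large enough, then \eqref{state} has exactly
one solution in $W^{2,6}(\Omega)$, and $\|T\|_{W^{2,6}(\Omega)}\le c(1+|u|)$
with $c$ independent of $u$ and $\beta$.

The proof in \cite{KT}, which is the only earlier one known to us, follows
\cite[Section 9.2]{Evans}. A solution operator on a subspace of $H^1(\Omega)$
is shown to be continuous and compact, the fixed points of a homotopy are
bounded by an energy estimate, and Schaefer's theorem is applied. The solution
is then lifted to $H^2(\Omega)$ and from there to $W^{2,6}(\Omega)$. Uniqueness
is obtained separately, from a subgradient inequality and a maximum principle
for operators with drift.

Of these ingredients we keep only the solvability of the linear diffusion
problem. We regard $f=-\div(M\nabla T)\in L^6(\Omega)$ as the unknown. Then
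\eqref{state} reads $\eps f=N(f)$, where $N$ does not depend on $\eps$ and is
Lipschitz continuous by the triangle inequality. Banach's fixed point theorem
now gives all the assertions at once. No compactness, topological fixed point
theorem, bootstrap, convexity argument or maximum principle is needed.

The plan is as follows. Section \ref{sec:problem} fixes the setting, and
Section \ref{sec:large} contains the complete proof of the theorem. The last
two sections are supplements on which that proof does not depend. In Section
\ref{sec:all} we remove the restriction on $\eps$, and in Section
\ref{sec:example} we examine the regularity assumption.

\section{Problem statement}\label{sec:problem}

Let $d\in\{2,3\}$, let $U\subset\R^d$ be a bounded domain, and let
$\omega_1,\ldots,\omega_n$, $n\ge1$, be subdomains whose closures are pairwise
disjoint and contained in $U$. We suppose that
$\Omega=U\setminus\bigcup_i\bar\omega_i$ is a connected Lipschitz domain, with
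outer normal $\nu$, and write $\Gamma_N=\partial U$,
$\Gamma_i=\partial\omega_i$ and $\Gamma=\bigcup_i\Gamma_i$. The coefficient
$M\in W^{1,\infty}(\Omega)^{d\times d}$ satisfies
$|\xi|_M^2:=M\xi\cdot\xi\ge\alpha|\xi|^2$ for some $\alpha>0$. The norms of
$L^p(\Omega)$ and $W^{k,p}(\Omega)$ are denoted by $\|\cdot\|_p$ and
$\|\cdot\|_{k,p}$. Constants $c$ and $C$ never depend on $u\in\R^n$ or
$\beta\in[0,1]$.

With the notation
\[
LT=-\div(M\nabla T),\qquad H(T)=\sqrt{\beta+|\nabla T|_M^2},
\]
the differential equation in \eqref{state} becomes $\eps LT+H(T)=1$. At each
point $H(T)$ is the length of the vector $(\sqrt\beta,\nabla T)$ in a Euclidean
norm on $\R^{1+d}$. The triangle inequality and $0\le H(0)\le1$ therefore give
\begin{equation}\label{lip}
|H(T_1)-H(T_2)|\le|\nabla(T_1-T_2)|_M,\qquad |1-H(T)|\le1+|\nabla T|_M.
\end{equation}

For the derivation of Eikonal models from the bidomain equations we refer to
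Colli Franzone, Guerri and Rovida \cite{CGR}. The variant with the quadratic
nonlinearity $|\nabla T|_M^2$, for which \eqref{lip} fails, was studied by
Kunisch, Neic, Plank and Trautmann \cite{KNPT}.

\section{Well posedness for large viscosity}\label{sec:large}

We fix $p\in[2,\infty)$, set
\[
X=\{v\in W^{2,p}(\Omega)\mid v=0\text{ on }\Gamma,\
M\nabla v\cdot\nu=0\text{ on }\Gamma_N\},
\]
and assume that the linear problem is uniquely solvable in this space:
\begin{equation}\tag{$R_p$}\label{reg}
L\colon X\to L^p(\Omega)\ \text{ is bijective.}
\end{equation}
The theorem of \cite{KT} is the case $p=6$. In that paper $(R_2)$ is stated as
a hypothesis, and $(R_6)$ is used without being listed, at the point where a
right-hand side in $L^6(\Omega)$ is said to give a solution in
$W^{2,6}(\Omega)$. So we assume nothing beyond what is used there.
Proposition \ref{prop:hexagon} below shows that the conclusion
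$T\in W^{2,6}(\Omega)$ can be false under $(R_2)$ alone. Since $\Gamma$ and
$\Gamma_N$ do not meet, \eqref{reg} holds for all $p\in[2,\infty)$ if, for
instance, $\partial\Omega$ is of class $C^{1,1}$ and $M$ is symmetric, see
\cite[Section 2.4]{Grisvard}.

By the open mapping theorem $K=L^{-1}\colon L^p(\Omega)\to X$ is bounded. Hence
there is a number $\kappa=\kappa(\Omega,M,p)$ with
\begin{equation}\label{kappa}
\bigl\|\,|\nabla Kf|_M\bigr\|_p\le\kappa\|f\|_p
\qquad\text{for all }f\in L^p(\Omega).
\end{equation}
To accommodate the boundary data, choose $g_i\in C_c^\infty(U)$ with
$g_i=\delta_{ij}$ on $\bar\omega_j$, and put $h_u=\sum_iu_i(g_i-KLg_i)$. This
function satisfies the boundary conditions in \eqref{state}, as well as
$Lh_u=0$ and $\|h_u\|_{2,p}\le C|u|$.

\begin{theorem}\label{thm:large}
Assume \eqref{reg} and let $\eps>\kappa$. Then for all $u\in\R^n$ and
$\beta\in[0,1]$ problem \eqref{state} has exactly one solution
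$T\in W^{2,p}(\Omega)$, and
\[
\|T\|_{2,p}\le c(1+|u|)
\]
with $c$ independent of $u$ and $\beta$.
\end{theorem}

\begin{proof}
A function $T\in W^{2,p}(\Omega)$ satisfies the boundary conditions if and only
if $T-h_u\in X$, that is, $T=h_u+Kf$ for some $f\in L^p(\Omega)$. In this case
$f=LT$. Thus \eqref{state} is equivalent to
\begin{equation}\label{fixed}
\eps f=N(f),\qquad\text{where } N(f):=1-H(h_u+Kf).
\end{equation}
By \eqref{lip} and \eqref{kappa},
\[
\|N(f_1)-N(f_2)\|_p\le\kappa\|f_1-f_2\|_p,\qquad\|N(0)\|_p\le C(1+|u|).
\]
So $N/\eps$ is a contraction of $L^p(\Omega)$, and \eqref{fixed} has exactly
one solution $f$. From $\eps\|f\|_p\le\|N(0)\|_p+\kappa\|f\|_p$ we obtain
\begin{equation}\label{fbound}
\|f\|_p\le\frac{C(1+|u|)}{\eps-\kappa},
\end{equation}
which gives the estimate for $T=h_u+Kf$.
\end{proof}

For $p=6$ this is \cite[Theorem 1]{KT}. Treating a Lipschitz perturbation of an
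invertible operator by the contraction principle is a classical device, see for
example \cite[Section 9.2]{Evans} and \cite{Teodorescu} for nonlinearities of
order zero. The first inequality in \eqref{lip} also appears in
\cite[Lemma 6]{KT}, where it is used to prove differentiability.

\section{Well posedness for arbitrary viscosity}\label{sec:all}

We continue to assume \eqref{reg} and show that the contraction argument can be
repeated until any given $\eps>0$ is reached. In particular it does not matter
how $\kappa$ compares with the threshold in \cite{KT}. We use the Sobolev
embedding $W^{2,p}(\Omega)\hookrightarrow C(\bar\Omega)\cap W^{1,2p}(\Omega)$,
valid since $p>d/2$, and the interpolation inequality
\begin{equation}\label{interp}
\|w\|_{1,p}\le\eta\|w\|_{2,p}+C_\eta\|w\|_p\qquad\text{for every }\eta>0.
\end{equation}

\begin{lemma}\label{lem:apriori}
For every $\eps>0$ there is a constant $C_\eps$ with the following property. If
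$w\in X$ and $r\in L^p(\Omega)$ satisfy
\begin{equation}\label{ineq}
\eps|Lw|\le|\nabla w|_M+|r|\qquad\text{a.e. in }\Omega,
\end{equation}
then $\|w\|_{2,p}\le C_\eps\|r\|_p$.
\end{lemma}

\begin{proof}
By homogeneity it suffices to bound $\|w\|_{2,p}$ when $\|r\|_p\le1$. Let
\[
m=1+\max_{\bar\Omega}w\ge1,\qquad z=\log\frac m{m-w}.
\]
Since $m-w\ge1$ and $|\nabla w|^2\in L^p(\Omega)$, the chain rule shows that
$z\in X$, that $\nabla z=\nabla w/(m-w)$, and that
\[
\eps Lz=\frac{\eps Lw}{m-w}-\eps|\nabla z|_M^2
\le|\nabla z|_M-\eps|\nabla z|_M^2+|r|\le\frac1{4\eps}+|r|=:q.
\]
Thus $v=\eps z-Kq\in X$ satisfies
$\int_\Omega|\nabla v^+|_M^2\d x=\int_\Omega v^+Lv\d x\le0$. As $v^+$ vanishes
on $\Gamma$, it vanishes identically. Consequently
\[
\eps\log m=\eps\max_{\bar\Omega}z\le\|Kq\|_\infty\le C(1+\eps^{-1}).
\]
This bounds $w$ from above. The function $-w$ also satisfies \eqref{ineq}, so
$\|w\|_\infty$ is bounded independently of $w$ and $r$. Finally, $w=KLw$ and
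\eqref{ineq} give $\eps\|w\|_{2,p}\le C(\|w\|_{1,p}+1)$, and \eqref{interp}
with $\eta=\eps/(2C)$ yields the claim.
\end{proof}

\begin{theorem}\label{thm:all}
The conclusions of Theorem \ref{thm:large} hold for every $\eps>0$. Moreover,
the solutions $T$ and $\tilde T$ for the data $(u,\beta)$ and
$(\tilde u,\tilde\beta)$ satisfy
\begin{equation}\label{stab}
\|T-\tilde T\|_{2,p}\le
c\bigl(|u-\tilde u|+|\beta^{1/2}-\tilde\beta^{1/2}|\bigr),
\end{equation}
where $c=c(\Omega,M,p,\eps)$.
\end{theorem}

\begin{proof}
1. Existence and uniqueness: For $s\ge\eps$ define $F_s(f)=sf-N(f)$ on
$L^p(\Omega)$. By \eqref{lip} the function $w=K(f_1-f_2)$ satisfies
\[
\eps|Lw|\le s|f_1-f_2|\le|\nabla w|_M+|F_s(f_1)-F_s(f_2)|.
\]
Lemma \ref{lem:apriori} provides $\Lambda>0$, independent of $s\ge\eps$, $u$
and $\beta$, such that
\begin{equation}\label{lower}
\|f_1-f_2\|_p\le\Lambda\|F_s(f_1)-F_s(f_2)\|_p.
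\end{equation}
For $s>\kappa$ the map $F_s$ is bijective, because $f\mapsto(y+N(f))/s$ is a
contraction for each $y\in L^p(\Omega)$. If $F_s$ is bijective and
$\eps\le t\le s$, then the equation $F_t(f)=y$ is equivalent to
\[
f=F_s^{-1}\bigl(y+(s-t)f\bigr).
\]
For $s-t\le1/(2\Lambda)$ the right-hand side is a contraction by \eqref{lower},
so $F_t$ is bijective too. After finitely many steps we find that $F_\eps$ is
bijective. Hence \eqref{fixed} has exactly one solution $f$.

2. Estimates: Taking $s=\eps$, $f_1=f$ and $f_2=0$ in \eqref{lower} gives
$\|f\|_p\le\Lambda\|N(0)\|_p$, and so $\|T\|_{2,p}\le c(1+|u|)$. By the
triangle inequality, $w=T-\tilde T-h_{u-\tilde u}\in X$ satisfies \eqref{ineq}
with $r=|\nabla h_{u-\tilde u}|_M+|\beta^{1/2}-\tilde\beta^{1/2}|$. Thus
\eqref{stab} follows from Lemma \ref{lem:apriori}.
\end{proof}

The logarithmic substitution is borrowed from the proof of
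\cite[Theorem 8.16]{GT}, and step 1 is the method of continuity
\cite[Theorem 5.2]{GT} applied to Lipschitz maps. That first order terms of
linear growth need not be small for solvability is familiar from the theory of
noncoercive elliptic problems, see for example \cite{DP,Droniou}. Estimate
\eqref{stab} with $p=2$ contains the convergence for $\beta\to0$ established in
\cite[Theorem 2]{KT}, and adds the rate $\sqrt\beta$.

\section{An example concerning the regularity assumption}\label{sec:example}

Under $(R_2)$ the preceding theorems give well posedness in $H^2(\Omega)$. In
this section we show that $(R_2)$ does not suffice for a solution in
$W^{2,6}(\Omega)$. Let $U\subset\R^2$ be a regular hexagon with one vertex at
the origin and its center on the positive $x_1$-axis. Let $\omega_1$ be a disc
whose closure lies in $U\cap\{x_2>0\}$, and let $\omega_2$ be its mirror image
in the $x_1$-axis. We take $M=I$, $u=(1,-1)$ and any $\beta\in[0,1]$.

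\begin{proposition}\label{prop:hexagon}
In this setting $(R_2)$ holds, but for all sufficiently large $\eps$ problem
\eqref{state} has no solution in $W^{2,6}(\Omega)$.
\end{proposition}

\begin{proof}
Weak solutions of the Poisson equation with data in $L^2$ belong to $H^2$, both
for the homogeneous Neumann condition on a bounded convex domain
\cite[Theorem 3.2.1.3]{Grisvard} and for the homogeneous Dirichlet condition on
a bounded smooth domain \cite[Theorem 8.12]{GT}. With a cut-off function this
gives $(R_2)$.

The harmonic function $h=h_u$ is odd in $x_2$ by uniqueness. Testing its
equation with $h^-\chi_{\{x_2>0\}}$ shows that $h\ge0$ in
$\Omega\cap\{x_2>0\}$, and then $h>0$ there by the strong maximum principle.
Let $T_\eps$ be the unique solution of \eqref{state} in $H^2(\Omega)$. As
$\eps\to\infty$, \eqref{fbound} gives $T_\eps\to h$ in $H^2(\Omega)$, hence
uniformly and in $W^{1,6}(\Omega)$. It follows that
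$\Delta T_\eps=(H(T_\eps)-1)/\eps\to0$ in $L^6(\Omega)$.

For small $R>0$ the set $S=\Omega\cap B_R(0)$ is the sector
$\{0<\rho<R,\ |\theta|<\pi/3\}$ in polar coordinates. The function
\[
\sigma=(\rho^{-3/2}-R^{-3}\rho^{3/2})\sin(3\theta/2)\in L^{6/5}(S)
\]
is harmonic, vanishes for $\rho=R$, and has zero normal derivative on the two
sides of $S$. Suppose that $T_\eps\in W^{2,6}(\Omega)\subset
C^{1,2/3}(\bar\Omega)$. The Neumann conditions on the two sides force
$\nabla T_\eps(0)=0$, so that $\nabla T_\eps=O(\rho^{2/3})$ and
$T_\eps-T_\eps(0)=O(\rho^{5/3})$. Apply Green's formula to $T_\eps-T_\eps(0)$
and $\sigma$ on $S\cap\{\rho>\delta\}$. The inner arc contributes
$O(\delta^{1/6})$, and letting $\delta\to0$ we obtain
\[
\int_S\sigma\,\Delta T_\eps\d x
=3R^{-3/2}\int_{-\pi/3}^{\pi/3}T_\eps(R,\theta)\sin(3\theta/2)\d\theta.
\]
As $\eps\to\infty$ the left-hand side tends to zero. The right-hand side has a
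positive limit, since $h(R,\theta)$ has the sign of $\theta$. Hence
$T_\eps\notin W^{2,6}(\Omega)$ for all large $\eps$.
\end{proof}

The function $\sigma$ is the usual dual singular function of a corner, see
\cite[Chapter 4]{Grisvard}.

\end{document}
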